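# A Nearly Quadratic Multipass Lower Bound for Near-Optimal Correlation Clustering on General Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlation clustering asks for a partition of a signed graph that minimizes the number of positive edges between clusters plus the number of negative edges inside clusters. On a complete unweighted graph with $n$ nodes, one pass and $\tilde O(n\epsilon^{-2})$ space suffice for a $(1+\epsilon)$-approximation if running time is unrestricted. We show that this fails once some pairs may be unlabelled, even with many passes. For every $\epsilon$ below a small absolute constant, a randomized $(1+\epsilon)$-approximation algorithm that makes $p$ passes over an arbitrarily ordered edge stream and uses $s$ bits must satisfy
$$ps\ \ge\ n^{2-O(\epsilon\log(1/\epsilon))}/\operatorname{polylog} n .$$
So for each $\eta>0$ there is a constant ratio greater than $1$ that takes $\Omega(n^{1-\eta})$ passes in semi-streaming space. The bound is unconditional. It holds even when the positive edges form a bounded-degree graph known in advance, and it also applies to minimum multicut with streamed terminal pairs.

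The proof stores almost $n$ strings of almost $n$ bits each in the negative edges. Every near-optimal clustering must select one of these strings, by the way it splits a hypercube, and reproduce most of its bits. A PCP of proximity then tests the selected string.

## 1 Introduction

In correlation clustering, introduced by Bansal, Blum and Chawla [BBC04], we are given a graph $G$ on $n$ nodes with positive edges $E^+$ and negative edges $E^-$. A partition $\mathcal C$ of the nodes disagrees with a positive edge that it cuts, and with a negative edge that it leaves uncut. We write $\mathsf{disagree}(G,\mathcal C)$ for the number of disagreements and
$$\mathsf{min\text{-}disagree}(G)=\min_{\mathcal C}\ \mathsf{disagree}(G,\mathcal C).$$
In a *complete* instance every pair of nodes has weight $\pm1$. In a *general* instance a pair may also have weight $0$, meaning that it is not an edge. General instances have a polynomial-time $O(\log n)$-approximation and are as hard to approximate as minimum multicut [CGW05, DEFI06].

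**Correlation Clustering in Data Streams.** Ahn, Cormode, Guha, McGregor and Wirth [ACG+21, Section 2] showed that a one-pass sketch of size $\tilde O(n\epsilon^{-2})$ determines a $(1+\epsilon)$-approximate clustering of a complete instance. Their sparsification lemma gives the same guarantee for maximizing agreements with arbitrary weights. In both cases the only obstacle to a near-optimal answer is running time. Later work gave efficient one-pass algorithms for complete instances [AW22, BCMT23]. Assadi, Khanna and Putterman [AKP25] showed that sketches can essentially match any polynomial-time ratio on them.

Much less is known about minimizing disagreements on general instances. Ahn et al. give a one-pass $O(\log|E^-|)$-approximation that stores every negative edge. They also prove that one pass needs $\Omega(n^2)$ bits to test whether the optimum is zero. Dong et al. [DJLP25] avoid storing $E^-$ when good predictions are available.

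The one-pass bound says nothing about a second pass. Two passes test for a zero optimum in $\tilde O(n)$ space: find the components of $E^+$, and then look for a negative edge inside one. For $p$ passes, the bound of Ahn et al. is $\Omega(n/p)$. This leaves room for a semi-streaming approximation scheme with a few passes. We rule such a scheme out.

**Related Lower Bounds.** Vertex cover is the special case of multicut in which the graph is a star [GVY97]. Exact vertex cover needs nearly quadratic communication [CKP17], but the hard instances have relative gap $O(1/n)$. Approximating maximum independent set also needs nearly quadratic communication [HSSW12, BCD+19]. There the independent sets are too small to give a constant gap for vertex cover.

For a constant gap, Derakhshan, Ghasemi and Rajaraman [DGR25] prove a one-way bound of $n^{1+\Omega(1/\log\log n)}$ for vertex cover. For $(1-\epsilon)$-approximate matching, Liu et al. [LNNS26] prove that $\Omega(\log(1/\epsilon))$ semi-streaming passes are needed. The characterization of Min-CSPs by Brakensiek et al. [BPSV26] concerns one pass. For correlation clustering or multicut, we know of no earlier bound $ps\ge n^{1+\Omega(1)}$, valid for all $p$, at any fixed ratio greater than $1$.

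**Computational Model.** The edges arrive once per pass, with their signs, in an arbitrary order. There are no deletions, so the lower bounds apply to dynamic streams as well. Space is measured in bits, and *semi-streaming* means $O(n\operatorname{polylog}n)$ space. Running time is unrestricted, and an algorithm may fail with probability $1/3$.

An $\alpha$-approximation returns either a solution of cost at most $\alpha\cdot\mathrm{OPT}$ or a number in $[\mathrm{OPT},\alpha\cdot\mathrm{OPT}]$. Our lower bounds cover both forms. Logarithms are to base $2$.

A *multicut* instance consists of a multigraph $H$ and a set $D$ of node pairs, called *demands*. A partition is *feasible* if it separates every demand, and its cost is the number of edges it cuts. We write $\mathsf{multicut}(H,D)$ for the least cost of a feasible partition.

### 1.1 Our Results

Table 1 compares our bounds with those of Ahn et al.

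| Source | Instances | Passes | Space | Approximation factor |
|---|---|---|---|---|
| [ACG+21] | complete | $1$ | $\tilde O(n\epsilon^{-2})$ | $1+\epsilon$ |
| Section 5 | general | $q+1$ | $\tilde O(n^{1+1/q})$ | $q(1+\epsilon)$, $\epsilon$ fixed |
| [ACG+21] | general | $1$ | $\Omega(n^2)$ | any |
| [ACG+21] | complete | $p$ | $\Omega(n/p)$ | any |
| Section 4 | general | $p$ | $\tilde\Omega(n^{2-O(\epsilon\log(1/\epsilon))}/p)$ | $1+\epsilon$, $\epsilon\le\epsilon_0$ |
| Section 4 | general | $p$ | $\tilde\Omega(n^2/p)$ | $1+1/\log n$ |

*Table 1: Bounds for $\mathsf{min\text{-}disagree}$. Both upper bounds use exponential time.*

**Lower Bounds.** The main result is the following.

**Theorem 1.** *There are absolute constants $C,\epsilon_0>0$ such that the following holds for all sufficiently large $n$ and all $\epsilon\in(0,\epsilon_0]$. Every $p$-pass, $s$-bit algorithm that $(1+\epsilon)$-approximates $\mathsf{min\text{-}disagree}$ on $n$-node graphs with weights in $\{-1,0,1\}$ satisfies*
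$$ps\ \ge\ \frac{n^{2-C\epsilon\log(1/\epsilon)}}{\log^C n}.$$
*This holds even if the positive graph depends only on $n$ and $\epsilon$ and has maximum degree at most $C$. The same bound holds for unit-capacity multicut in that graph when the demands are streamed.*

Storing the whole input gives $ps=O(n^2)$, so the exponent tends to the best possible one as $\epsilon\to0$. The same statement holds with $|E^-|$ in place of $n^2$ (Corollary 10).

**Upper Bounds.** The exponent must decrease as the ratio grows. A standard sampling argument gives ratio $q(1+\epsilon)$ with $q+1$ passes and $\tilde O(n^{1+1/q})$ space (Theorem 11). In particular, three passes and $\tilde O(n^{3/2})$ space give any fixed ratio above $2$.

**Limitations.** The constant $\epsilon_0$ comes from a PCP, and we do not compute it. A two-player reduction with a known positive graph, such as ours, cannot reach a ratio above $2$. Each player can solve their own instance, and the two can then take the common refinement. We do not determine whether some large constant ratio is possible with polylogarithmically many semi-streaming passes.

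### 1.2 Techniques and Roadmap

We reduce from set disjointness. Alice holds strings $x_1,\dots,x_t$ and Bob holds $y_1,\dots,y_t$. They must decide whether some $x_i$ intersects $y_i$. The graph has room to verify one pair $(x_i,y_i)$ of nearly $n$ bits. The clustering must therefore choose an index $i$, and this choice must activate the negative edges for that index and no others. To obtain a constant gap, the choice must remain effective when the clustering pays to cut a small constant fraction of the positive edges.

The usual device for such a choice is a Ruzsa–Szemerédi graph, in which one of $t$ induced matchings is selected [GKK12]. A constant gap calls for matchings of linear size. The standard construction then gives only $t=n^{\Theta(1/\log\log n)}$ [FLN+02].

We use the fact that a negative edge matters only if its endpoints share a cluster. An index is represented by a set $J_i$ of half the directions of a hypercube. The intended clusters are the subcubes spanned by $J_i$. Two points that are nearly antipodal in such a subcube lie in different subcubes for every other index, so these pairs can be reserved for $i$. After a small fraction of the cube edges is cut, most points still share a cluster with one of their reserved partners. This allows $t$ to be almost the size of the cube.

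This selector, and the gadgets that connect it to a Boolean formula, are the new parts of the proof. The remaining ideas have known sources:

- Encoding a formula by conflicts between literals follows Feige et al. [FGL+96] and the star reduction of [GVY97].
- Hypercubes cut along coordinates appear in the hardness proof for multicut by Chawla et al. [CKK+06].
- Codes create gaps in the communication bounds of Bachrach et al. [BCD+19]. Abboud, Rubinstein and Williams [ARW17] combine PCP ideas with disjointness in fine-grained complexity.
- Replacing nodes by expanders is due to Papadimitriou and Yannakakis [PY91].

Section 2 develops three components. Section 3 assembles a multicut instance with a gap, and Section 4 derives the lower bounds. Section 5 gives the upper bound.

## 2 Basic Components

Fix a sufficiently large even integer $d$ and a real $\gamma\in(0,1/4]$. Let $N=2^d$ and $Q=\{0,1\}^d$. We identify binary strings with sets, and write $u\oplus j$ for the point $u$ with coordinate $j$ flipped. The pair $\{u,u\oplus j\}$ is a *cube edge of direction $j$*. Each direction has $N/2$ cube edges. All constants below are independent of $d$ and $\gamma$.

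### 2.1 First Component: A Hypercube Selector

Let $h$ denote the binary entropy function.

**Lemma 2.** *There are sets $J_1,\dots,J_t\subseteq[d]$, each of size $d/2$, with $|J_i\setminus J_k|>\gamma d$ for all $i\ne k$ and*
$$N^{1-h(2\gamma)}/(d+1)\ \le\ t\ \le\ N .$$

*Proof.* Choose greedily among the $\binom d{d/2}\ge N/(d+1)$ sets of size $d/2$. The condition is symmetric because the sets have equal sizes. A chosen set excludes only those obtained by removing at most $\gamma d$ of its elements and adding equally many others. Their number is at most
$$\Big(\sum_{a\le\gamma d}\binom{d/2}{a}\Big)^2\le 2^{h(2\gamma)d}. \qquad\square$$

Define the *offsets* of index $i$ by
$$Z_i=\{z\subseteq J_i:\ |J_i\setminus z|\le\gamma d\}.$$
Every offset is nonempty. Moreover,
$$z\in Z_k\ \text{ and }\ k\ne i\quad\Longrightarrow\quad z\not\subseteq J_i. \tag{1}$$
Otherwise $J_k\setminus J_i\subseteq J_k\setminus z$ would have at most $\gamma d$ elements.

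The next lemma says that it is expensive to separate many points from all their partners of index $i$.

**Lemma 3.** *Suppose that a partition of $Q$ cuts $b$ of the cube edges whose directions lie in $J_i$. Then all but at most $2b/(\gamma d)$ points $u\in Q$ share a part with $u\oplus z$ for some $z\in Z_i$.*

*Proof.* For $j\in J_i$ define $\pi_j:Q\to Q$ by
$$\pi_j(u)=\begin{cases}u&\text{if }\{u,u\oplus j\}\text{ is cut},\\ u\oplus j&\text{otherwise.}\end{cases}$$
This map is a permutation, and it keeps every point in its part. Starting from $u$, apply the maps $\pi_j$, $j\in J_i$, in increasing order of $j$. Say that the walk *stalls* at a step that leaves its position unchanged.

Run all $N$ walks together. Before each step they occupy every point exactly once. The number of stalls at step $j$ is therefore twice the number of cut edges of direction $j$, and there are $2b$ stalls in all. At most $2b/(\gamma d)$ walks stall more than $\gamma d$ times. Any other walk ends at $u\oplus z$, where $u$ is its start and $z$ is $J_i$ with at most $\gamma d$ directions removed. $\square$

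### 2.2 Second Component: A Robust Formula

We use two published results. The first is Spielman's family of codes [Spi96], padded with zeros to length $N$. It provides an absolute constant $\delta\in(0,1/2]$ and a map
$$\mathrm{Enc}:\{0,1\}^r\to\{0,1\}^N,\qquad r=\Omega(N),$$
whose distinct codewords differ in at least $\delta N$ positions. The message appears in $r$ fixed positions of its codeword, and $\mathrm{Enc}$ has a circuit of size $O(N)$. We index the positions by $Q$.

The second concerns PCPs of proximity, introduced in [BGH+06, DR06].

**Theorem 4 (Ben-Sasson and Sudan [BS08], Dinur [Din07]; see also Mie [Mie09]).** *For every constant $\theta>0$ there is a constant $\rho>0$ with the following property. Let $\Gamma$ be a Boolean circuit of size $T$ with $k\le T$ inputs. There is a 3-CNF formula with $T\operatorname{polylog}T$ clauses, on the inputs of $\Gamma$ and auxiliary variables, such that:*

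1. *every input accepted by $\Gamma$ extends to a satisfying assignment;*
2. *if an assignment falsifies less than a $\rho$ fraction of the clauses, its input part is within Hamming distance $\theta k$ of an accepted input.*

This is the usual constant-query statement, with the verifier's test for each random string written as $O(1)$ clauses. By repeating literals we assume that each clause has exactly three.

Our formula has *switch* variables $S_j$ for $j\in[d]$, and *data* variables $X_u,Y_u$ for $u\in Q$. We view an assignment to the switches as a set $S\subseteq[d]$. Clauses are counted with multiplicity.

**Lemma 5.** *There are an absolute constant $\beta_0>0$, a positive integer $L\le\operatorname{poly}(d)$, and a 3-CNF formula $\Phi$ with $M=8dNL$ clauses, on $S,X,Y$ and further variables, with the following properties.*

*(a) For every $i\in[t]$ and all intersecting $x,y\in\{0,1\}^r$, some satisfying assignment has $S=J_i$, $X=\mathrm{Enc}(x)$ and $Y=\mathrm{Enc}(y)$.*

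*(b) If an assignment falsifies at most $\beta M$ clauses, where $\beta\le\beta_0$, then there are $i\in[t]$ and intersecting $x,y$ with*
$$|S\,\triangle\,J_i|\le16\beta d,\qquad \operatorname{dist}(X,\mathrm{Enc}(x))\le\frac{\delta N}4,\qquad \operatorname{dist}(Y,\mathrm{Enc}(y))\le\frac{\delta N}4 .$$

*Proof.* For $J\subseteq[d]$, let $\mathrm{Had}(J)\in\{0,1\}^Q$ be its Hadamard encoding, so that $\mathrm{Had}(J)_u=|u\cap J|\bmod 2$. Let $\Gamma$ accept exactly the triples
$$(X,Y,W)=(\mathrm{Enc}(x),\mathrm{Enc}(y),\mathrm{Had}(J_i))\quad\text{with } x\cap y\neq\emptyset,\ i\in[t].$$
Size $O(dN)$ suffices. The circuit reads $x$ and $y$ from the message positions, and reads a set $J$ from the entries of $W$ at the unit vectors. It re-encodes all three and compares the result with its input. It then tests whether $x$ meets $y$, and compares $J$ with each of the $t\le N$ sets $J_i$.

Apply Theorem 4 with $\theta=\delta/12$ to obtain a formula $\Phi_0$ with $m\le N\operatorname{poly}(d)$ clauses. Put $L=\lceil m/(4dN)\rceil$, so that $M/2\ge m$. The formula $\Phi$ has two halves.

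- The first lists the clauses of $\Phi_0$ cyclically until it has $M/2$ entries. Each clause of $\Phi_0$ occurs at least $M/(4m)$ times.
- The second contains, for each $u\in Q$ and $j\in[d]$, $L$ copies of the four clauses expressing $S_j=W_u\oplus W_{u\oplus j}$.

Part (a) holds because $\mathrm{Had}(J)_u\oplus\mathrm{Had}(J)_{u\oplus j}=1$ exactly when $j\in J$.

For (b), let $\beta_0=\rho/8$. The assignment falsifies at most a fraction $4\beta<\rho$ of $\Phi_0$. Hence $(X,Y,W)$ is within distance $3N\theta=\delta N/4$ of an accepted triple $(\mathrm{Enc}(x),\mathrm{Enc}(y),\mathrm{Had}(J_i))$. This gives the bounds on $X$ and $Y$.

It also shows that $W$ differs from $\mathrm{Had}(J_i)$ in at most $N/8$ positions. Fix $j\in S\triangle J_i$. For at least $N/2$ points $u$, both $W_u$ and $W_{u\oplus j}$ are correct, so the equation for $(u,j)$ fails. Each failure falsifies $L$ clauses. Thus $|S\triangle J_i|\cdot NL/2\le\beta M=8\beta dNL$. $\square$

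The error in $S$ is proportional to $\beta$, whereas the errors in $X$ and $Y$ are only bounded by a constant fraction. This is enough to make the final gap linear in $\gamma$.

### 2.3 Third Component: From Multicut to Signed Graphs

Our instances have nearly quadratically many demands, so we need a reduction that adds no nodes per demand.

**Lemma 6.** *Let $H$ be a loopless multigraph with $e$ edges and no isolated nodes. Let $D$ be a set of demands, none of which joins adjacent nodes. There is a simple signed graph $G$ on $8e$ nodes such that*
$$\mathsf{min\text{-}disagree}(G)=\mathsf{multicut}(G^+,E^-)=\mathsf{multicut}(H,D),$$
*where $G^+$ is the positive graph of $G$. The graph $G^+$ has bounded degree and depends only on $H$. Each demand contributes a set of negative edges determined by that demand and $H$.*

*Proof.* Replace each node $v$ by a set $K_v$ of $4\deg(v)$ nodes. On $K_v$ place a bounded-degree graph of positive edges in which every set $U$ with $|U|\le|K_v|/2$ has at least $|U|$ outgoing edges. Cliques serve for bounded sizes, and random regular graphs serve for larger ones [Bol88].

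For each edge $vw$ of $H$, add one positive edge between $K_v$ and $K_w$. Choose these edges to be pairwise disjoint. For each demand $\{v,w\}$, make every pair in $K_v\times K_w$ negative.

A feasible partition of $H$ lifts to a partition of $G$ that has the same cost and separates all negative edges. Therefore
$$\mathsf{min\text{-}disagree}(G)\le\mathsf{multicut}(G^+,E^-)\le\mathsf{multicut}(H,D).$$

Conversely, take any clustering $\mathcal C$ of $G$. Call $v$ *settled* if one cluster, its *home*, contains more than three quarters of $K_v$. The remaining nodes of such a $K_v$ are *strays*. Let $B$ contain every unsettled node, and one endpoint of every demand whose endpoints are settled with the same home. Make the nodes of $B$ singletons, and group all other nodes of $H$ by home. This partition is feasible. We charge its cut edges to distinct disagreements of $\mathcal C$.

*Edges at an unsettled node $v$.* Suppose the largest piece of $K_v$ contains at least half of it. The complement of that piece has between $|K_v|/4$ and $|K_v|/2$ nodes, so at least $|K_v|/4$ edges inside $K_v$ are cut. If there is no such piece, summing the expansion bound over all pieces gives at least $|K_v|/2$ cut edges. Either way there are at least $\deg(v)$ disagreements inside $K_v$.

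*Edges at a settled node $v\in B$.* A demand for which $v$ was chosen contributes at least $\deg(v)$ negative edges inside the common home. Different nodes were chosen for different demands.

*All other cut edges.* Such an edge joins two settled nodes with different homes. Either its copy in $G$ is cut, or that copy has a stray endpoint. A stray is an endpoint of at most one copy. By expansion, a settled $K_v$ contains at least as many cut edges as strays.

Hence $\mathsf{multicut}(H,D)\le\mathsf{disagree}(G,\mathcal C)$. $\square$

## 3 Encoding Disjointness as a Multicut Gap

Let $\mathbf x=(x_1,\dots,x_t)$ and $\mathbf y=(y_1,\dots,y_t)$ be sequences of strings in $\{0,1\}^r$. This section proves the following theorem, with $M$ as in Lemma 5.

**Theorem 7.** *There are an absolute constant $c\in(0,1]$, a multigraph $H$ with $9M$ edges, and demand sets $D_0$, $D_A(\mathbf x)$, $D_B(\mathbf y)$ with the following properties. Neither $H$ nor $D_0$ depends on $\mathbf x$ or $\mathbf y$. For $D=D_0\cup D_A(\mathbf x)\cup D_B(\mathbf y)$, the instance $(H,D)$ meets the hypotheses of Lemma 6, and:*

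1. *if $x_i\cap y_i\ne\emptyset$ for some $i$, then $\mathsf{multicut}(H,D)\le5M$;*
2. *otherwise, $\mathsf{multicut}(H,D)>(5+c\gamma)M$.*

### 3.1 The Construction

The nodes of $H$ are a *root* $o$, the points of $Q$, and further nodes labelled by literals of $\Phi$. The labelled nodes form gadgets of three kinds, and every edge of $H$ belongs to exactly one gadget.

- **Clause gadgets.** Each of the $M$ clauses has three nodes, labelled by its literals. Each of them is joined to $o$ by one edge.
- **Switch gadgets.** Each cube edge $\{u,u\oplus j\}$ has $16L$ gadgets. Such a gadget is a single node labelled $\neg S_j$. It has one edge to $u$, one edge to $u\oplus j$, and two edges to $o$.
- **Data gadgets.** For each $u\in Q$, each of the literals $X_u,\neg X_u,Y_u,\neg Y_u$ has $2dL$ gadgets. Such a gadget is a single node with that label. It has one edge to $u$ and one edge to $o$.

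There are $M$ gadgets of each kind, so $H$ has $3M+4M+2M=9M$ edges. The cube edges themselves are not edges of $H$.

The set $D_0$ consists of:

- the pairs $\{o,u\}$ for $u\in Q$;
- all pairs of nodes within a clause gadget;
- all pairs of nodes with complementary labels.

For $i\in[t]$ and $u\in Q$, let $\ell_{i,u}$ be the literal $X_u$ if $\mathrm{Enc}(x_i)_u=1$, and $\neg X_u$ otherwise. Define
$$D_A(\mathbf x)=\big\{\{a,\ u\oplus z\}:\ i\in[t],\ u\in Q,\ z\in Z_i,\ a\text{ is a data node labelled }\ell_{i,u}\big\}.$$
Define $D_B(\mathbf y)$ in the same way from $\mathbf y$ and the variables $Y_u$.

Every edge of $H$ joins a labelled node to an unlabelled one, and no pair in $D_0$ does. A data node at $u$ has no neighbour in $Q$ except $u$, and offsets are nonempty. So no demand joins adjacent nodes. There are no loops or isolated nodes, and Lemma 6 applies.

### 3.2 Intersecting Inputs

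**Lemma 8.** *If $x_i\cap y_i\neq\emptyset$ for some $i$, there is a feasible partition of cost $5M$.*

*Proof.* By Lemma 5(a), $\Phi$ has a satisfying assignment with $S=J_i$, $X=\mathrm{Enc}(x_i)$ and $Y=\mathrm{Enc}(y_i)$. Form the partition as follows.

1. Split $Q$ into subcubes, placing $u$ and $v$ together exactly when $u\oplus v\subseteq J_i$. Give $o$ a separate part.
2. In each clause gadget, put one node with a true label with $o$. Make the other two singletons.
3. Put every switch node and data node that has a true label with $o$.
4. Put each remaining data node with its neighbour in $Q$.
5. Put each remaining switch node with its two neighbours in $Q$. Its label $\neg S_j$ is false, so $j\in J_i$ and these neighbours share a subcube.

Each clause gadget and each switch gadget has two cut edges. Each data gadget has one. The cost is $5M$.

The first two kinds of demands in $D_0$ are separated by construction. All labels in the part of $o$ are true, all labels in a subcube part are false, and the other parts are singletons. So complementary labels are separated too.

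Consider a demand $\{a,u\oplus z\}$ of $D_A(\mathbf x)$ arising from index $k$. If $k=i$, the label of $a$ is true, so $a$ is with $o$ and the demand is separated. If $k\ne i$, then (1) places $u\oplus z$ outside the subcube of $u$. Since $a$ is with $o$ or with $u$, the demand is again separated. The same argument applies to $D_B(\mathbf y)$. $\square$

### 3.3 Disjoint Inputs

Set $c=\min\{\beta_0,\delta/36\}$ and $\beta=c\gamma$.

**Lemma 9.** *If some feasible partition has cost at most $(5+\beta)M$, then $x_i\cap y_i\ne\emptyset$ for some $i$.*

*Proof.* Fix such a partition. No point of $Q$ is with $o$.

*Step 1: most gadgets have minimum cost.*

- A clause gadget has at most one node with $o$. It costs at least $2$, with equality only if one of its nodes is with $o$.
- A switch gadget costs $2$ if its node is with $o$. Otherwise both of its edges to $o$ are cut, so it costs at least $2$. Equality then requires the node to share a part with both of its neighbours in $Q$.
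- A data gadget at $u$ costs at least $1$, with equality only if its node is with $o$ or with $u$.

Call a gadget *faulty* if it exceeds its bound. The bounds sum to $5M$, so at most $\beta M$ gadgets are faulty.

*Step 2: the partition selects an index.* The part containing $o$ has no complementary labels. Choose an assignment that makes all its labels true. It satisfies every clause whose gadget is not faulty. Lemma 5(b) gives an index $i$ and intersecting strings $x,y$ with
$$|S\triangle J_i|\le16\beta d,\qquad\operatorname{dist}(X,\mathrm{Enc}(x))\le\frac{\delta N}4,\qquad\operatorname{dist}(Y,\mathrm{Enc}(y))\le\frac{\delta N}4. \tag{2}$$
It remains to show that $x=x_i$ and $y=y_i$.

*Step 3: most points stay with a partner of that index.* Restrict the partition to $Q$, and count the cut cube edges with directions in $J_i$. The directions in $J_i\setminus S$ account for at most $16\beta d\cdot N/2=8\beta dN$ of them.

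If $j\in J_i\cap S$, then $\neg S_j$ is false, so no node with this label is with $o$. A cut cube edge of direction $j$ therefore makes all $16L$ of its switch gadgets faulty. There are at most $\beta M/(16L)=\beta dN/2$ such edges over all these directions.

In total, at most $17\beta dN/2$ cube edges with directions in $J_i$ are cut. Call $u$ *good* if it shares a part with $u\oplus z$ for some $z\in Z_i$. By Lemma 3, at most $17\beta N/\gamma$ points are not good.

*Step 4: the data variables reproduce the selected strings.* Let $u$ be good, and suppose that some data gadget labelled $\ell_{i,u}$ is not faulty. Its node $a$ is with $o$ or with $u$. The part of $u$ contains a point $u\oplus z$ with $z\in Z_i$, and $\{a,u\oplus z\}$ is a demand. So $a$ is with $o$, which gives $X_u=\mathrm{Enc}(x_i)_u$.

At most $\beta M/(2dL)=4\beta N$ points $u$ have all their data gadgets labelled $\ell_{i,u}$ faulty. Since $\gamma\le1/4$,
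$$\operatorname{dist}(X,\mathrm{Enc}(x_i))\ \le\ \frac{17\beta N}{\gamma}+4\beta N\ \le\ \frac{18\beta N}{\gamma}\ \le\ \frac{\delta N}2 .$$
With (2), this puts $\mathrm{Enc}(x)$ and $\mathrm{Enc}(x_i)$ within distance $3\delta N/4$ of each other. Hence $x=x_i$. The demands $D_B(\mathbf y)$ give $y=y_i$ in the same way. $\square$

Lemmas 8 and 9 prove Theorem 7.

## 4 Lower Bounds

In set disjointness, two players each hold a subset of $[k]$ and must decide whether the subsets meet. Any randomized protocol with error at most $1/3$ communicates $\Omega(k)$ bits. This holds with shared randomness and any number of rounds [KS92].

*Proof of Theorem 1.* Put $\gamma=5\epsilon/c$. Choose $\epsilon_0$ so that $\gamma\le1/4$ and $h(2\gamma)\le1/2$ whenever $\epsilon\le\epsilon_0$.

By Lemma 5, $72M\le2^dd^{a}$ for an absolute constant $a$. Take the largest even $d$ with $2^dd^a\le n$. Then $N\ge n/\operatorname{polylog}n$, and Lemma 2 gives
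$$tr=\Omega\big(N^{2-h(2\gamma)}/d\big)\ \ge\ n^{2-h(2\gamma)}/\operatorname{polylog}n. \tag{3}$$

Given a disjointness instance on $tr$ bits, Alice and Bob divide their inputs into blocks $x_1,\dots,x_t$ and $y_1,\dots,y_t$. Apply Theorem 7 and then Lemma 6. The resulting signed graph $G$ has $72M\le n$ nodes, and we pad it with isolated nodes. Its positive graph has bounded degree and depends only on $n$ and $\epsilon$. Its optimum is at most $5M$ if the inputs intersect, and is greater than $5(1+\epsilon)M$ if they do not.

Alice can generate the positive edges and the negative edges arising from $D_0\cup D_A(\mathbf x)$. Bob can generate those arising from $D_B(\mathbf y)$. They run the algorithm on Alice's edges followed by Bob's, handing over its memory at each change of player. This costs at most $2ps$ bits.

If the algorithm returns a value, they compare it with $5(1+\epsilon)M$. If it returns a clustering, they first share the clustering and compute its exact cost, using $O(n\log n)$ more bits. In both cases they decide disjointness with probability at least $2/3$. Thus
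$$2ps+O(n\log n)=\Omega(tr).$$
Since $h(2\gamma)\le1/2$, the term $O(n\log n)$ is negligible by (3). Finally, $h(2\gamma)=O(\epsilon\log(1/\epsilon))$, which gives the stated bound.

By Lemma 6, the multicut instance $(G^+,E^-)$ has the same optimum as $G$. The same protocol therefore proves the bound for multicut. $\square$

**Corollary 10.** *The following hold for $\mathsf{min\text{-}disagree}$ with weights in $\{-1,0,1\}$, and for unit-capacity multicut with streamed demands.*

1. *For every $\eta>0$ there is $\epsilon>0$ such that a semi-streaming $(1+\epsilon)$-approximation needs $\Omega(n^{1-\eta})$ passes.*
2. *A $(1+1/\log n)$-approximation needs $ps\ge n^2/\operatorname{polylog}n$.*
3. *For every $\eta>0$ there is $\epsilon>0$ such that a $(1+\epsilon)$-approximation needs $ps=\Omega(m^{1-\eta})$ on inputs with at most $m$ negative edges or demands, for all sufficiently large $m\le n^2$.*

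*Proof.* For the first part, choose $\epsilon\le\epsilon_0$ with $C\epsilon\log(1/\epsilon)\le\eta/2$. For the second, note that $n^{C\epsilon\log(1/\epsilon)}=\log^Cn$ when $\epsilon=1/\log n$. For the third, use the same $\epsilon$ as in the first part, apply Theorem 1 on $\lfloor\sqrt m\rfloor$ nodes, and leave the other nodes isolated. $\square$

## 5 Multipass Algorithms

We now show that the nearly quadratic bound cannot extend to ratios above $2$. The algorithm applies the filtering method of Lattanzi et al. [LMSV11] to the negative edges. For the positive edges it uses the one-pass sparsifier of [AGM12]. With high probability, that sparsifier preserves every cut within a factor $1\pm\xi$ in $\tilde O(n\xi^{-2})$ space.

**Theorem 11.** *Fix $\epsilon\in(0,1)$, and let $2\le q\le\log n$ be an integer. For weights in $\{-1,0,1\}$, there is an exponential-time algorithm that makes $q+1$ passes, uses $\tilde O(n^{1+1/q})$ space, and returns a $q(1+\epsilon)$-approximate clustering with high probability.*

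*Proof.* Let $\xi=\epsilon/15$, and let $\mathrm{cut}(\mathcal C)$ count the positive edges cut by $\mathcal C$. This is half the sum of the cuts defined by the clusters. A sparsifier built in the first pass therefore gives estimates $\mathrm{cut}'(\mathcal C)=(1\pm\xi)\,\mathrm{cut}(\mathcal C)$ for all $\mathcal C$.

We try in parallel every guess $g$ that is zero or a power of $1+\xi$ in $[1,2n^2]$. The last pass selects the best result. Consider a guess with $\mathrm{OPT}\le g\le(1+\xi)\mathrm{OPT}$.

Let $E_0=E^-$, and let $R$ be a sufficiently large multiple of $\xi^{-2}n^{1+1/q}\log n$. For $j=1,\dots,q$, do the following.

1. In pass $j$, compute $m_{j-1}=|E_{j-1}|$ and keep a uniform sample of $\min\{R,m_{j-1}\}$ edges of $E_{j-1}$. Let $\mathrm{neg}(\mathcal C)$ count the edges of $E_{j-1}$ inside clusters of $\mathcal C$. Let $\mathrm{neg}'(\mathcal C)$ be the rescaled count in the sample.
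2. Let $\mathcal C_j$ minimize $\mathrm{cut}'+\mathrm{neg}'$ subject to $\mathrm{cut}'\le(1+\xi)g$.
3. Let $E_j$ consist of the edges of $E_{j-1}$ inside clusters of $\mathcal C_j$. Membership in $E_j$ can be tested from the stored partitions.

A Chernoff bound and a union bound over at most $n^n$ partitions show that, with high probability,
$$|\mathrm{neg}'(\mathcal C)-\mathrm{neg}(\mathcal C)|\le\xi\,\mathrm{neg}(\mathcal C)+\xi\,m_{j-1}n^{-1/q}\quad\text{for all }\mathcal C.$$
The constraint in step 2 gives $\mathrm{cut}(\mathcal C_j)\le(1+4\xi)\mathrm{OPT}$. An optimal clustering satisfies that constraint, so
$$\mathrm{cut}(\mathcal C_j)+m_j\le(1+3\xi)\mathrm{OPT}+3\xi\,m_{j-1}n^{-1/q}. \tag{4}$$
The last term can be omitted if $m_{j-1}\le R$, because the sample is then all of $E_{j-1}$.

Induction on (4) gives $m_j\le2\,\mathrm{OPT}+n^{2-j/q}$. If $m_{q-1}>R\ge2n^{1+1/q}$, it follows that $m_{q-1}\le4\,\mathrm{OPT}$. So whether or not $m_{q-1}$ exceeds $R$, we have $\mathrm{cut}(\mathcal C_q)+m_q\le(1+15\xi)\mathrm{OPT}$.

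Return the common refinement of $\mathcal C_1,\dots,\mathcal C_q$. Its cost is at most
$$\sum_{j=1}^q\mathrm{cut}(\mathcal C_j)+m_q\ \le\ q(1+\epsilon)\,\mathrm{OPT}. \qquad\square$$
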